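# Optimal classification of multivariate time series with dynamic factors of unknown number and strength

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how much data is needed to classify a $p$-dimensional Gaussian time series of length $n$, given one training series of length $T\ge n$ from each of two classes. Each class is driven by at most $q$ latent factors. Their loadings extend over $\ell$ lags and are otherwise arbitrary, so the spectral matrices may have any condition number. Let $\varepsilon^2$ be a lower bound for the discrimination information per observation. Up to constants and one logarithmic factor, classification is possible if and only if $n\gtrsim\ell+\varepsilon^{-2}$, $nT\gtrsim p^2\ell/\varepsilon^4$ and $T/\ell\gtrsim q$. Thus the only cost of the factor structure is that the effective sample size $T/\ell$ must exceed the number of factors. It need not exceed the dimension. The upper bound is attained in polynomial time by a classifier that neither knows nor estimates $q$. The minimax sample size for testing the equality of two spectral density matrices follows as a corollary.

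## 1. Introduction

Multivariate time series are commonly classified by comparing spectral density matrices. In the approach of Kakizawa, Shumway and Taniguchi (1998), estimated spectra are inserted into the Kullback-Leibler discrimination information, which involves their inverses and determinants. This becomes problematic in high dimension. To resolve dynamics over $\ell$ lags from $T$ observations, one can average only about $T/\ell$ periodogram ordinates, and the average is singular once the dimension $p$ exceeds this number.

With this application among their motivations, Böhm and von Sachs (2008) identified the smoothing span as the effective sample size. They proposed to shrink the averaged periodogram towards a deliberately misspecified model, obtained by regression on one observed 'market' series. Their aim was to profit from factor structure without selecting a number of factors. Their theory keeps $p$ fixed, and they leave latent factors with lag effects as an open direction.

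This raises a basic question. If the classes are driven by latent dynamic factors about which nothing is known, how large must the effective sample size be for classification to succeed?

We answer this question up to one logarithmic factor. Each class may have its own loadings, and its factors may be weak, pervasive or arbitrarily strong. We assume no sparsity and no eigenvalue gap. Let $q$ bound the number of factors, let $n\le T$ be the length of the series to be classified, and let $\varepsilon^2$ be a lower bound for the discrimination information defined in section 2. Theorems 3.6 and 4.1 show that the conditions

$$n\gtrsim \ell+\frac1{\varepsilon^2},\qquad nT\gtrsim\frac{p^2\ell}{\varepsilon^4},\qquad \frac T\ell\gtrsim q \tag{1}$$

are necessary, and that they are sufficient once the last two are strengthened by the factor $\min\{\ell,\log(pT)\}$.

The first two conditions are necessary even without factors. The third is therefore the whole price of the factors, and their strength plays no role. For $n=T$, the required length is about $p\sqrt\ell/\varepsilon^2+q\ell$. This can be far below the length $p\ell$ at which the averaged periodogram becomes invertible. If $\varepsilon^2$ is proportional to $p$, the dimension enters only through the logarithm.

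Our classifier uses two devices of Böhm and von Sachs, shrinkage and regression on market series, in new roles. Shrinkage serves only to reduce an unbounded dynamic range to a polynomial one. The frequency bands can then be separated. In each band we regress on as many market series as the effective sample size permits, using training vectors as their weights. The regression coefficients are too inaccurate to remove the factors. We therefore estimate them four times independently, and use each estimate only once in a fourth-order statistic.

There is earlier work in several directions. Böhm and von Sachs (2009), Fiecas and von Sachs (2014) and Barigozzi and Farnè (2021) regularize high-dimensional spectral estimators. Roy, Sultan and Ombao (2024) classify high-dimensional time series under a sparsity assumption. For independent vectors, Cai and Zhang (2021) obtain optimal rates for sparse quadratic discrimination with bounded eigenvalues. The two-sample covariance test of Li and Chen (2012), which is a model for our statistic, requires a trace condition that excludes dominant factors. Aoshima and Yata (2019) and Ishii, Yata and Aoshima (2019) treat a fixed number of strong spikes by estimating them.

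The closest minimax results are those of Gerber and Polyanskiy (2024); see also Gerber, Han and Polyanskiy (2023). They found a trade-off between training and test sample sizes, of the same shape as the first two conditions in (1), for independent samples from discrete distributions, smooth densities and the Gaussian sequence model. Their results do not cover dependent data or unknown ill-conditioned covariances. To our knowledge, (1) is new even for independent vectors ($\ell=1$), where it is sharp up to constants.

Weighted cross-sectional averages were used as factor proxies by Pesaran (2006) and Fan and Liao (2022). Our choice of weights, and its analysis in lemma 3.4, adapt the randomized range finder of Halko, Martinsson and Tropp (2011). Regression on a second, independent sketch appears in Tropp, Yurtsever, Udell and Cevher (2017).

Section 2 fixes notation and the measure of discrimination. Section 3 constructs the classifier and bounds its error. Section 4 gives the lower bounds, and section 5 concludes. Most proofs are collected in the appendix.

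## 2. Multivariate spectral analysis and discrimination

All series are real, centered, stationary and Gaussian. For autocovariances $\Gamma(h)=\mathrm E X_{t+h}X_t'$ we normalize the spectral density matrix as $f(\omega)=\sum_h\Gamma(h)e^{-\iota h\omega}$, where $\iota=\sqrt{-1}$. The symbol $\int$ denotes the mean over $[-\pi,\pi]$.

For a matrix function $F$, let $\mathcal T_w(F)$ be the block Toeplitz matrix with blocks $\int F(\omega)e^{\iota(t-u)\omega}$, $1\le t,u\le w$. Thus $\mathcal T_w(f)$ is the covariance matrix of $w$ consecutive observations. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the order of Hermitian matrices. The map $\mathcal T_w$ is linear, preserves this order, and satisfies $\|\mathcal T_w(F)\|\le\sup_\omega\|F(\omega)\|$.

For two spectra $f_0,f_1$ put $S_i=\mathcal T_\ell(f_i)$ and $S=S_0+S_1$. Their *discrimination information per observation* is

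$$\delta(f_0,f_1)=\frac1\ell\left\|S^{-1/2}(S_1-S_0)S^{-1/2}\right\|_F^2=\frac1\ell\sum_{a=1}^{p\ell}\left(\frac{\theta_a-1}{\theta_a+1}\right)^2, \tag{2}$$

where the $\theta_a$ are the eigenvalues of $S_0^{-1}S_1$. It lies between $0$ and $p$.

The symmetrized Kullback-Leibler information per observation is $(2\ell)^{-1}\sum_a(\theta_a-1)^2/\theta_a$. Hence (2) is a version of it in which each direction makes a bounded contribution. The two have the same order if the $\theta_a$ are bounded away from $0$ and $\infty$. They always have the same order after both are truncated at $1/\ell$.

## 3. Theoretical framework

### 3.1. Setup and assumptions

Let $p\ge2$, $1\le q\le p$, $\ell\ge1$ and $M\ge3$.

*Assumption* 3.1. Each class has a representation

$$X_t=\sum_{h=0}^{\ell-1}B_hu_{t-h}+e_t. \tag{3}$$

The $u_t$ are independent $\mathcal N(0,I_q)$ vectors, and the $B_h$ are arbitrary real $p\times q$ matrices. The series $(e_t)$ is independent of $(u_t)$, its autocovariances vanish at lags $|h|\ge\ell$, and its spectrum $g$ satisfies $M^{-1}I\preceq g(\omega)\preceq MI$.

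Both the loadings and $g$ may depend on the class. The idiosyncratic part $e_t$ may be correlated over time and over dimension, and moving average dynamics of the factors are absorbed in the $B_h$.

*Assumption* 3.2. We observe three independent series: $X^0$ and $X^1$ of length $T$, with spectra $f_0$ and $f_1$, and $Z$ of length $n\le T$, with spectrum either $f_0$ or $f_1$. Moreover, $\delta(f_0,f_1)\ge\varepsilon^2$.

The *worst-case error* of a possibly randomized classifier is its largest misclassification probability over both classes and all admissible pairs $(f_0,f_1)$. Put

$$\Lambda=\min\{\ell,\log(pT)\}.$$

The letters $c,C$ denote positive constants that depend only on $M$ and may change between occurrences. Throughout section 3 we suppose that

$$n\ge C_*\ell,\qquad T\ge C_*\Lambda q\ell, \tag{4}$$

where the constant $C_*$ is sufficiently large and is chosen after all the others.

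### 3.2. Frequency bands

Let $J=\lceil C_0\log(pT)\rceil$ for a large constant $C_0$, and let $\eta=2\ell\,16^{-J}$.

*Lemma* 3.1. There are positive integers $K,R$ and scalar filters $\chi_1,\dots,\chi_K$, with real coefficients at lags $0,\dots,\ell-1$, whose transfer functions have the following properties.

1. $\sum_j|\chi_j|^2=1$.
2. $|\chi_j\chi_{j'}|\le\sqrt\eta$ if $j\ne j'$ have the same parity.
3. For $w\le2\ell$, the matrix $\mathcal T_w(|\chi_j|^2)$ has at most $R$ eigenvalues above $2\eta$.
4. $K\le\min\{\ell,e^R\}$, $R\le C\Lambda$ and $KR^2\le C\ell\Lambda$.

*Proof.* The filters are constructed in A.1. □

Let $F_j$ be the linear map that applies $\chi_j$ to a stretch of $2\ell$ observations and returns the last $\ell$ outputs. Then $F_jF_j'=\mathcal T_\ell(|\chi_j|^2I_p)$ and $\sum_jF_jF_j'=I$.

### 3.3. Shrinkage within the bands

A sufficiently strong factor leaks through any fixed filter. We prevent this by a preliminary normalization. Take the first $\lfloor T/3\rfloor$ observations of the sum $X^0+X^1$. Let $\hat S$ be the average of the outer products of all its overlapping windows of length $\ell$, so that $\mathrm E\hat S=S$.

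*Lemma* 3.2. With probability at least $0.97$,

$$\hat S\preceq100\,p\ell\,S\qquad\text{and}\qquad S\preceq Cp\ell\,(\hat S+I). \tag{5}$$

*Proof.* See A.2. □

In band $j$ we shrink $\hat S$ heavily towards the covariance that white noise would produce:

$$N_j=F_jF_j'+\frac1{p\ell^2}(\hat S+I). \tag{6}$$

Cut the rest of the training data, and all of $Z$, into stretches of length $2\ell$, each preceded by a gap of length $\ell$. These stretches are independent of each other and of $\hat S$. Two consecutive stretches form a *record*. From a record we compute

$$y_j=N_j^{-1/2}F_jx+\ell^{-1/2}\zeta_j\in\mathbb R^{p\ell},\qquad j=1,\dots,K. \tag{7}$$

Here $x$ is the first stretch for odd $j$ and the second for even $j$. The $\zeta_j$ are independent, artificially generated standard normal vectors. Let $\Sigma_{ij}$ be the covariance of $y_j$ in class $i$, given $\hat S$, and put $\Sigma_j=\Sigma_{0j}+\Sigma_{1j}$.

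*Lemma* 3.3. Condition on an $\hat S$ that satisfies (5). Then:

1. The discrimination information is retained:
$$\sum_{j=1}^K\left\|(\Sigma_j+I)^{-1/2}(\Sigma_{1j}-\Sigma_{0j})(\Sigma_j+I)^{-1/2}\right\|_F^2\ge c\,\ell\,\delta(f_0,f_1).$$
2. Each $\Sigma_j$ is a sum of two positive semidefinite matrices. One has rank at most $\rho:=2qR$. The other has norm at most $C$ and trace at most $CpR$.
3. The joint law of all the vectors (7) is within total variation distance $0.01$ of the law under which they have the same marginals and are independent.

*Proof.* See A.3. □

### 3.4. Market series

Put $m=\lfloor T/(100\ell)\rfloor$, which is our effective sample size. From class $i$ we form eight disjoint groups $\mathcal G_{i1},\dots,\mathcal G_{i8}$ of $m$ records each. The series $Z$ supplies a group $\mathcal Z$ of $r=\lfloor n/(6\ell)\rfloor$ records. With a large absolute constant $C_1\ge32$, define

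$$d=\min\{p\ell,\,C_1pR\},\qquad k=\min\{d,\lfloor m/16\rfloor\},\qquad \tau^2=d/k. \tag{8}$$

None of these numbers depends on $q$.

The following construction is made in every band, and we drop the index $j$. In each of the first six groups we add the vectors of the two classes in pairs. This gives six *reference samples*, each consisting of $m$ independent $\mathcal N(0,\Sigma)$ vectors. Let $y^{(1)},\dots,y^{(k)}$ be the first members of reference sample 5. To a vector $y$ we attach the $k$ *market variables*

$$v(y)=\left(\langle y^{(1)},y\rangle,\dots,\langle y^{(k)},y\rangle\right)'.$$

Let $\hat V$ be the sample second moment matrix of $v$ in reference sample 6. For $a=1,\dots,4$, let $\hat\beta_a$ be the least squares coefficient of $y$ on $v(y)$, without intercept, in reference sample $a$. We obtain four feature maps

$$\phi_a(y)=\begin{pmatrix}\hat V^{-1/2}v(y)\\ y-\hat\beta_av(y)\end{pmatrix}. \tag{9}$$

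For the analysis, write $y=\Sigma^{1/2}z$ and $(y^{(1)},\dots,y^{(k)})=\Sigma^{1/2}G$, where $G$ has independent standard normal entries. Then $v=G'\Sigma z$. Let the columns of $U$ be an orthonormal basis of the range of $\Sigma G$, and put

$$P=UU',\qquad \Phi=(I-P)\Sigma(I-P).$$

The matrix $\Phi$ has the same eigenvalues as the covariance of a reference vector given its market variables. Finally, let $O$ be the inverse of the sample second moment matrix of $U'z$ in reference sample 6.

*Lemma* 3.4. Given (5), with probability at least $0.99$ we have in all bands

$$\|\Phi\|\le C\tau,\qquad\|\Phi\|_F^2\le Cd,\qquad \tfrac14I\preceq O\preceq4I. \tag{10}$$

*Proof.* See A.4. □

### 3.5. Data driven classification

For two records $y=(y_j)$ and $\tilde y=(\tilde y_j)$ define

$$h(y,\tilde y)=\sum_{j=1}^K\left\langle\phi_{1j}(y_j),\phi_{3j}(\tilde y_j)\right\rangle\left\langle\phi_{2j}(y_j),\phi_{4j}(\tilde y_j)\right\rangle. \tag{11}$$

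Each regression occurs only once in each summand. Its estimation error, which is large when $m\ll p$, is therefore never multiplied by itself.

For two groups, let $h$ denote the average of (11) over all pairs of records. The *market regression classifier* assigns $Z$ to class 1 if

$$W=\sum_{i=0}^1(2i-1)\Big\{2h(\mathcal G_{i7},\mathcal Z)-h(\mathcal G_{i7},\mathcal G_{08})-h(\mathcal G_{i7},\mathcal G_{18})\Big\} \tag{12}$$

is positive, and to class 0 otherwise. It needs polynomially many standard matrix operations, and it uses neither $q$ nor $\varepsilon$. Let $W_j$ be the contribution of band $j$ to $W$.

*Lemma* 3.5. Condition on $\hat S$ and on reference samples 5 and 6, and suppose that (5) and (10) hold. There are numbers

$$\mu_j\ge c\left\|(\Sigma_j+I)^{-1/2}(\Sigma_{1j}-\Sigma_{0j})(\Sigma_j+I)^{-1/2}\right\|_F^2$$

such that, if $Z$ belongs to class $i$,

$$\mathrm EW_j=(2i-1)\mu_j,\qquad \operatorname{Var}W_j\le C\left(\frac{\mu_j}r+\frac{d^2}{mr}\right). \tag{13}$$

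*Proof.* See A.5. □

The factors do not appear in the variance bound. This gives our main theorem.

*Theorem* 3.6. There is a constant $C_*$, depending only on $M$, with the following property. Under assumptions 3.1 and 3.2, if

$$n\ge C_*\left(\ell+\frac1{\varepsilon^2}\right),\qquad nT\ge C_*\Lambda\frac{p^2\ell}{\varepsilon^4},\qquad T\ge C_*\Lambda q\ell, \tag{14}$$

then the worst-case error of the market regression classifier is at most $1/10$.

*Proof.* We condition on (5), pass to independent bands by lemma 3.3, and then condition on (10). These steps cost at most $0.03+0.01+0.01$ in probability. The $W_j$ are now independent. By lemmata 3.3 and 3.5, $\mu:=\sum_j\mu_j\ge c\ell\varepsilon^2$. By lemma 3.1, $Kd^2\le C\Lambda p^2\ell$. Chebyshev's inequality bounds the remaining error probability by

$$\frac C{r\mu}+\frac{CKd^2}{mr\mu^2}\le\frac C{n\varepsilon^2}+\frac{C\Lambda p^2\ell}{nT\varepsilon^4}.$$

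This is at most $0.05$ if $C_*$ is large. □

Any smaller error $\alpha$ is reached by a majority vote over $O(\log(1/\alpha))$ separated portions of the data.

Exactly finite memory is not essential. Suppose the true spectra lie between $(1-\gamma)f_i$ and $(1+\gamma)f_i$ for an admissible pair, with $\gamma\le1/2$. By lemma A.2, the error then increases by at most $C\gamma\sqrt{pT}$. Geometrically decaying loadings of polynomial size and geometrically decaying idiosyncratic autocovariances are thus covered with $\ell$ of order $\log(pT)$.

## 4. Optimality of the classifier

None of the three conditions can be avoided, even by a classifier that knows $q$ and $\varepsilon$ and has unlimited computing power.

*Theorem* 4.1. There is an absolute constant $c_*>0$ with the following property. Suppose that $n\le T$ and $0<\varepsilon^2\le c_*p^2/(p+\log\ell)$. If at least one of the inequalities

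$$n<c_*\left(\ell+\frac1{\varepsilon^2}\right),\qquad nT<c_*\frac{p^2\ell}{\varepsilon^4},\qquad T<c_*q\ell \tag{15}$$

holds, then every classifier has worst-case error at least $1/3$.

*Proof.* See A.6. □

Recall that $\delta\le p$. For $p\ge\log\ell$, the theorem therefore covers all separations up to a constant fraction of the largest possible one. The third obstruction is severe. It is present even if the classes share their loadings and every idiosyncratic variance differs by a factor of two.

The two theorems also settle the two-sample problem.

*Corollary* 4.2. Let two independent series of length $T$ satisfy assumption 3.1, and consider testing $f_0=f_1$ against $\delta(f_0,f_1)\ge\varepsilon^2$. There is a test, not depending on $q$, with both error probabilities at most $1/10$ whenever

$$T\ge C\left(p\sqrt{\ell\Lambda}/\varepsilon^2+\Lambda q\ell\right).$$

If $\varepsilon$ is as in theorem 4.1 and $T<c(p\sqrt\ell/\varepsilon^2+q\ell)$, no test has both worst-case error probabilities below $1/3$.

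*Proof.* Cut each series into 200 equal pieces separated by gaps of length $\ell$, and run 100 independent trials. In each trial, train on one piece of each series and classify a further piece from a series chosen by a fair coin. The success probability is exactly $1/2$ under the null hypothesis. By theorem 3.6 it is at least $9/10$ under the alternative. Reject if at least 70 trials succeed. By Hoeffding's inequality, both error probabilities are at most $e^{-8}$.

Conversely, a test applied to $X^0$ and $Z$ is a classifier with $n=T$, so theorem 4.1 applies. □

## 5. Conclusions

Spectral classification does not need an invertible averaged periodogram or an estimate of the number of factors. Once the effective sample size exceeds the number of dynamic factors by a logarithmic factor, factors of any strength leave the problem essentially as easy as it is for well-conditioned spectra. When the effective sample size is a small fraction of the number of factors, no method works uniformly.

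Some limitations remain. The bounds match up to constants for bounded $\ell$, but in general they differ by the factor $\Lambda$, and we do not know whether it can be removed. An upper bound $\ell$ for the memory must be supplied, much as a smoothing span must be. We have not characterized the case $n>T$ or treated non-Gaussian series. Finally, the constants and the sample splitting were chosen to keep the proofs short, and we make no claim about performance in small samples.

## Appendix A: Proofs

The standard Gaussian facts that we use are collected in A.7.

### A.1. Proof of lemma 3.1

If $\ell<16J$, take $K=1$, $\chi_1=1$ and $R=2\ell$. All claims hold because $\ell\le C\Lambda$.

Otherwise let $K=\lfloor\ell/(8J)\rfloor\ge\ell/(16J)$ and $R=1200J$. Claim 4 follows from $\log\ell\le J\le C\Lambda$. Let $\kappa$ be the multiple of

$$\left(\frac{\sin(4K\omega)}{8K\sin(\omega/2)}\right)^{2J}$$

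with $\int\kappa=1$. The displayed function is a nonnegative trigonometric polynomial of degree less than $\ell$ with maximum 1, so its mean is at least $1/(2\ell)$. For $\pi/(2K)\le|\omega|\le\pi$, the ratio in brackets has modulus at most $1/4$. Hence $\kappa\le\eta$ there.

Let $I_j=\{\omega:\pi(j-1)/K\le|\omega|<\pi j/K\}$. The convolution $\kappa*1_{I_j}$ is an even nonnegative trigonometric polynomial of degree less than $\ell$. By the Fejér-Riesz theorem it equals $|\chi_j|^2$ for a real filter $\chi_j$ of the required length. Claim 1 is immediate. Moreover, $|\chi_j|^2\le\eta$ at distance at least $\pi/(2K)$ from $I_j$. Distinct bands of the same parity are at least $\pi/K$ apart, which gives claim 2.

Claim 3 is a form of the time-bandwidth principle (Slepian, 1978). Put $\omega_j=\pi(j-1/2)/K$. Let $x\in\mathbb R^w$ be a unit vector with $\sum_tx_tt^\nu e^{\iota t\omega_j}=0$ for $0\le\nu<600J$. These are at most $R$ real linear constraints. If $|\omega-\omega_j|\le\pi/K$, then $|t(\omega-\omega_j)|\le101J$, and Taylor's formula gives

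$$\Big|\sum_tx_te^{\iota t\omega}\Big|^2\le2\ell\left(\frac{(101J)^{600J}}{(600J)!}\right)^2\le2\ell\,4^{-600J}\le\eta.$$

The same holds around $-\omega_j$. At all other frequencies $|\chi_j|^2\le\eta$. Thus $x'\mathcal T_w(|\chi_j|^2)x\le2\eta$, and the min-max principle gives claim 3. □

### A.2. Proof of lemma 3.2

A window of $X^0+X^1$ has the form $\mathcal B\xi_t+\mathbf e_t$. Here $\xi_t$ is a window of length $w=2\ell-1$ of a $2q$-dimensional standard white noise, and $\mathbf e_t$ is the idiosyncratic part. Thus

$$S=\mathcal B\mathcal B'+\Psi,\qquad 2M^{-1}I\preceq\Psi\preceq2MI. \tag{16}$$

Let $\hat\Psi$ and $\hat\Omega$ be the averages of $\mathbf e_t\mathbf e_t'$ and $\xi_t\xi_t'$. By Markov's inequality, with probability at least $0.98$,

$$\operatorname{tr}(S^{-1}\hat S)\le100p\ell\qquad\text{and}\qquad\operatorname{tr}\hat\Psi\le200Mp\ell.$$

The first bound gives the first half of (5). If also $\hat\Omega\succeq I/2$, then

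$$\tfrac12\mathcal B\mathcal B'\preceq\mathcal B\hat\Omega\mathcal B'\preceq2\hat S+2\hat\Psi,$$

which gives the second half.

It remains to show that $\hat\Omega\succeq I/2$ with probability at least $0.99$. Bounds of this kind are familiar in system identification (Oymak and Ozay, 2019); we give a direct proof. Extend a white noise sample $u_1,\dots,u_s$ by zeros, and let $\Omega_s$ be the sum of the outer products of all its windows of length $w$. This is a block Toeplitz matrix with blocks $c(h)=\sum_tu_{t+h}u_t'$ and mean $sI$. Embedding it in a block circulant matrix gives

$$\|\Omega_s-sI\|\le\max_\omega\Big\|\sum_{|h|<w}\big(c(h)-\mathrm Ec(h)\big)e^{-\iota h\omega}\Big\|,$$

where the maximum runs over $2w-1$ frequencies.

The matrix on the right is Hermitian. Its quadratic form at a unit vector of $\mathbb C^{2q}$ is a centered Gaussian quadratic form, whose matrix has norm at most $2w$ and squared Frobenius norm at most $2ws$. Apply lemma A.1(3) on a $1/4$-net of at most $9^{4q}$ unit vectors, and put $b=q+\log(2\ell)$. With probability at least $0.999$,

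$$\|\Omega_s-sI\|\le C\big(\sqrt{wsb}+wb\big). \tag{17}$$

We use (17) for the whole sample of shocks, where $s\asymp T$, and separately for its first and last $w-1$ members. The latter two applications show that the incomplete windows contribute at most $CwbI$. Hence the complete windows, of which there are at most $s$, sum to at least $(s-C\sqrt{wsb}-Cwb)I$. Since $b\le Cq\Lambda$, this is at least $sI/2$ by (4). □

### A.3. Proof of lemma 3.3

From (5), (6), (16) and $K\le\ell$ we obtain

$$\sum_jN_j\preceq CS,\qquad S\preceq Cp^2\ell^3N_j,\qquad F_jF_j'\preceq N_j,\qquad\|N_j^{-1}\|\le p\ell^2. \tag{18}$$

These constants do not depend on $C_0$. Put $S_{ij}=\mathcal T_\ell(|\chi_j|^2f_i)$. Then $\sum_jS_{ij}=S_i$ and

$$\Sigma_{ij}=N_j^{-1/2}S_{ij}N_j^{-1/2}+I/\ell.$$

*Claim 1.* Let $V_j=S_{0j}+S_{1j}+(1+2/\ell)N_j$ and $V=\sum_jV_j$, so that $V\preceq CS$. The $j$th summand in the claim equals

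$$a_j:=\|V_j^{-1/2}(S_{1j}-S_{0j})V_j^{-1/2}\|_F^2.$$

With $Q=S^{-1}(S_1-S_0)S^{-1}$, the Cauchy-Schwarz inequality gives

$$\ell\delta=\sum_j\operatorname{tr}\{Q(S_{1j}-S_{0j})\}\le\Big(\sum_ja_j\Big)^{1/2}\Big(\sum_j\operatorname{tr}(QV_jQV_j)\Big)^{1/2}.$$

Every $\operatorname{tr}(QV_jQV_{j'})$ is nonnegative, being the trace of a product of two positive semidefinite matrices. Therefore

$$\sum_j\operatorname{tr}(QV_jQV_j)\le\operatorname{tr}(QVQV)\le C\operatorname{tr}(QSQS)=C\ell\delta.$$

The claim follows.

*Claim 2.* A scalar filter commutes with the loading filter. The factor part of $\Sigma_j$ is therefore

$$N_j^{-1/2}\mathcal B\,\mathcal T_{2\ell-1}(|\chi_j|^2I_{2q})\,\mathcal B'N_j^{-1/2}.$$

By (18), $\|N_j^{-1/2}\mathcal B\|^2\le Cp^2\ell^3$. By lemma 3.1, the factor part is thus a sum of two positive semidefinite matrices, one of rank at most $2qR$ and one of norm at most $Cp^2\ell^3\eta$. For large $C_0$ this norm is at most $1/\ell$.

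The idiosyncratic part is dominated by $2MN_j^{-1/2}F_jF_j'N_j^{-1/2}$. This matrix has norm at most $2M$. All but $pR$ of its eigenvalues are at most $4Mp\ell^2\eta\le1/\ell$. The artificial noise adds $2I/\ell$. Since the dimension is $p\ell$, the claim follows.

*Claim 3.* Different records are independent, and so are bands of different parity. For $j\ne j'$ of the same parity, the cross-covariance of $y_j$ and $y_{j'}$ has a factor part and an idiosyncratic part as above, with $\chi_j\overline{\chi_{j'}}$ in place of $|\chi_j|^2$. In either class its norm is at most $Cp^2\ell^3\sqrt\eta$.

The covariance of a record therefore differs from its block diagonal by at most $CK\sqrt{p\ell}\,p^2\ell^3\sqrt\eta$ in Frobenius norm. The block diagonal is at least $I/\ell$. There are at most $3T$ records, and $K\le\ell\le T$. By lemma A.2, the total variation distance is at most $C(pT)^74^{-J}$, which is below $0.01$ for large $C_0$. □

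### A.4. Proof of lemma 3.4

Since $m\ge16k$, lemma A.1(1) gives the bound on $O$ except with probability $2e^{-m/32}$. If $k=p\ell$, then $P=I$ and $\Phi=0$. Otherwise (4) and (8) imply $k\ge\max\{16\rho,C_1R\}$.

Work in an eigenbasis of $\Sigma$. Write $\Sigma=\operatorname{diag}(\Sigma_+,\Sigma_-)$, where $\Sigma_+$ contains the $\rho$ largest eigenvalues, and split $G$ and $z$ in the same way. Lemma 3.3(2) and Weyl's inequality give $\|\Sigma_-\|\le C$ and $\|\Sigma_-\|_F^2\le Cd$. By lemma A.1, except with probability $3e^{-k/32}$, the smallest singular value of $G_+'$ is at least $\sqrt k/2$ and $\|G_-'\Sigma_-\|\le C\sqrt d$.

Let $z$ be a unit vector in the range of $I-P$. Then $G'\Sigma z=0$, so

$$\tfrac12\sqrt k\,\|\Sigma_+z_+\|\le\|G_+'\Sigma_+z_+\|=\|G_-'\Sigma_-z_-\|\le C\sqrt d.$$

Hence $\|\Sigma z\|\le C\tau$, and so $\|\Phi\|\le C\tau$. Since $\Phi$ is a compression of $\Sigma$, its ordered eigenvalues are at most those of $\Sigma$. Thus

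$$\|\Phi\|_F^2\le C\rho\tau^2+\|\Sigma_-\|_F^2\le Cd.$$

Finally $m\ge C_1R$ and $K\le e^R$, so a union bound over the bands completes the proof when $C_1$ is large. □

### A.5. Proof of lemma 3.5

We drop $j$ and use the coordinates $z=\Sigma^{-1/2}y$. The two class covariances now sum to $I$. Their difference $D$, class 1 minus class 0, satisfies $\|D\|\le1$.

*Step 1: the regressions.* Regression on $v$ is equivalent to regression on $U'z$. Let the columns of $\mathbf Z_a$ be the vectors $z$ of reference sample $a$, and put $Y_a=U'\mathbf Z_a$. Then

$$y-\hat\beta_av=\Sigma^{1/2}(I-P)(I-\Xi_aU')z,\qquad \Xi_a=(I-P)\mathbf Z_aY_a'(Y_aY_a')^{-1}.$$

The matrices $(I-P)\mathbf Z_a$ and $Y_a$ are independent. Put $m'=m-k-1\ge m/2$. By lemma A.1(4), the independent matrices $\Xi_a$ are centered and satisfy

$$\mathrm E\,(\Xi_a)_{sb}(\Xi_a)_{s'b'}=(I-P)_{ss'}1_{\{b=b'\}}/m'. \tag{19}$$

The first inner product in (11) equals $z'A\tilde z$, where

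$$A=UOU'+(I-U\Xi_1')\Phi(I-\Xi_3U').$$

The second equals $z'\tilde A\tilde z$ for an independent copy $\tilde A$ of $A$. Consequently

$$W_j=\operatorname{tr}(\hat DA\hat H\tilde A').$$

Here $\hat D$ is the sample second moment matrix of $\mathcal G_{17}$ minus that of $\mathcal G_{07}$. The matrix $\hat H$ is twice that of $\mathcal Z$ minus those of $\mathcal G_{08}$ and $\mathcal G_{18}$. The four factors are independent, with $\mathrm E\hat D=D$ and $\mathrm E\hat H=(2i-1)D$.

*Step 2: the mean.* We have $\bar A:=\mathrm EA=UOU'+\Phi$. Thus $\mathrm EW_j=(2i-1)\mu$ with $\mu=\operatorname{tr}(D\bar AD\bar A)$.

Let $\Theta=\Sigma(\Sigma+I)^{-1}$. Since $\Theta\preceq I$ and $\Theta\preceq\Sigma$,

$$\Theta\preceq2P\Theta P+2(I-P)\Theta(I-P)\preceq2P+2\Phi\preceq8\bar A.$$

Hence $\mu\ge\operatorname{tr}(D\Theta D\Theta)/64$, which is the asserted lower bound.

*Step 3: second moments of $A$.* Write

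$$A^\circ=A-\bar A=-\Phi\Xi_3U'-U\Xi_1'\Phi+U\Xi_1'\Phi\Xi_3U'.$$

The three terms are uncorrelated. By (19), for every fixed matrix $L$,

$$\operatorname{Var}\operatorname{tr}(AL')=\frac{\|\Phi LP\|_F^2+\|PL\Phi\|_F^2}{m'}+\frac{\|\Phi\|_F^2\|PLP\|_F^2}{m'^2}. \tag{20}$$

By (10) and $d=\tau^2k\le\tau^2m'$, this implies

$$\operatorname{Var}\operatorname{tr}(AL')\le\frac{C\tau^2}m\left(\|LP\|_F^2+\|PL\|_F^2\right). \tag{21}$$

Summing (20) over the matrices $L=e_sx'$, where $(e_s)$ is the standard basis, gives

$$\mathrm E\|A^\circ x\|^2\le\frac Cm\left(d\|Px\|^2+k\|\Phi x\|^2\right),\qquad\text{and hence}\qquad\mathrm E\|A^\circ\|_F^2\le\frac{Cdk}m. \tag{22}$$

Moreover $\|\bar A\|\le C\tau$, $\|\bar A\|_F^2\le Cd$, $P\preceq4\bar A$ and $\Phi^2\preceq C\tau\bar A$. The matrices $A$ and $A'$ have the same law. Therefore $\Pi:=\mathrm EA'A=\mathrm EAA'$ satisfies

$$\Pi\preceq C\tau^2I,\qquad\Pi\preceq C\tau^2\bar A,\qquad\operatorname{tr}\Pi\le Cd. \tag{23}$$

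*Step 4: the variance.* Put $\nu=\tau^4\min\{\mu,k\}$. Either $k=d$ and $\tau=1$, or $k=\lfloor m/16\rfloor$ and $\tau^4k=d^2/k$. In both cases

$$\nu\le\mu+Cd^2/m. \tag{24}$$

Let $z,\tilde z$ be independent centered Gaussian vectors with covariances at most $I$. Then $\operatorname{Var}(z'Lz)\le2\|L\|_F^2$ and $\mathrm E(z'L\tilde z)^4\le9\|L\|_F^4$. Decompose $\hat D$ and $\hat H$ into means and fluctuations. The first inequality controls the two terms that are linear in the fluctuations. The second, with Cauchy-Schwarz, controls the bilinear term, whose summands over distinct pairs of records are uncorrelated. As $r\le Cm$, we obtain

$$\operatorname{Var}(W_j\mid A,\tilde A)\le\frac Cm\|AD\tilde A'\|_F^2+\frac Cr\|\tilde A'DA\|_F^2+\frac C{mr}\|A\|_F^2\|\tilde A\|_F^2.$$

Each of the first two squared norms has expectation $\operatorname{tr}(D\Pi D\Pi)$. By (23) this is at most $C\tau^4\mu$. Since $\|D\|\le1$, it is also at most $C\tau^2d=C\tau^4k$. Thus

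$$\mathrm E\operatorname{Var}(W_j\mid A,\tilde A)\le\frac{C\nu}r+\frac{Cd^2}{mr}. \tag{25}$$

Up to sign, the conditional mean of $W_j$ is

$$\mu+\operatorname{tr}(DA^\circ D\bar A)+\operatorname{tr}(D\bar AD\tilde A^{\circ\prime})+\operatorname{tr}(DA^\circ D\tilde A^{\circ\prime}).$$

We have $\|D\bar ADP\|_F^2\le C\tau^2k$, and also

$$\|D\bar ADP\|_F^2\le\|\bar A\|\,\|\bar A^{1/2}DP\|_F^2\le C\tau\mu.$$

By (21), each of the two middle terms therefore has variance at most $C\nu/m$. By (21) and (22), the last term has variance at most

$$C\frac{\tau^2}m\,\mathrm E\|\tilde A^\circ\|_F^2\le\frac{Cd^2}{m^2}.$$

Together with (24) and (25), this proves (13). □

### A.6. Proof of theorem 4.1

In each case we specify a possibly random pair $(f_0,f_1)$ that is admissible with probability at least $0.98$. We show that the two mixture laws of the data, with $Z$ from class 0 or from class 1, are within total variation distance $0.1$. The worst-case error is then at least $0.45-0.02>1/3$. Revealing additional variables can only increase this distance.

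Note that $\varepsilon^2\le c_*p$. For $c_*\le1/4$, the first inequality in (15) implies $n\le\ell/2$ or $n<2c_*/\varepsilon^2$. Cases 1 to 3 use no factors.

*Case 1: $n\le\ell/2$.* Let $h=\lfloor\ell/2\rfloor$, $f_0=I$ and $f_1=(1+\frac12\cos h\omega)I$. Then $\|S_1-S_0\|_F^2\ge p\ell/16$ and $S\preceq\frac52I$, so $\delta\ge p/100$. Since $n\le h$, the law of $Z$ is the same in both classes.

*Case 2: $n<2c_*/\varepsilon^2$.* Let $f_0=I$ and $f_1=(1+t)I$ with $t=3\varepsilon/\sqrt p\le1$. Then $\delta=pt^2/(2+t)^2\ge\varepsilon^2$. The Kullback-Leibler divergence between the two laws of $Z$ is at most $npt^2/2\le9c_*$.

*Case 3: $nT<c_*p^2\ell/\varepsilon^4$.* Let $p'=\lfloor p/2\rfloor$, $\ell'=\lfloor\ell/2\rfloor+1$ and $s=p'\ell'$. The series consists of two $p'$-dimensional parts $(a_t,b_t)$, together with an independent standard white noise coordinate if $p$ is odd. In both classes $(a_t)$ is standard white noise. In class 1,

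$$b_t=\sum_{h<\ell'}G_ha_{t-h}+\text{independent standard white noise}.$$

The entries of the $G_h$ are drawn independently from $\mathcal N(0,\sigma^2)$, where $\sigma^2=C_2\varepsilon^2/(p's)$. In class 0, $(b_t)$ is white noise of variance $v=1+\sigma^2s$, independent of $(a_t)$. We choose $C_2$ large and then $c_*$ small, so that $v\le2$.

We first check admissibility. Put $G(\omega)=\sum_hG_he^{-\iota h\omega}$. By Bernstein's inequality, $\sup_\omega\|G(\omega)\|$ is at most twice the maximum over $8\ell'$ equispaced frequencies. Lemma A.1(1), applied to real and imaginary parts, gives with probability at least $0.99$

$$\sup_\omega\|G(\omega)\|^2\le C\sigma^2\ell'(p+\log\ell)\le1.$$

The eigenvalues of $f_1$ then lie in $[1/3,3]$, and $S\preceq5I$. The cross-covariances of $a$ and $b$ alone give $\delta\ge\sum_h\|G_h\|_F^2/25$. This sum is $\sigma^2$ times a chi-square variable with $p's$ degrees of freedom. For large $C_2$ it is at least $25\varepsilon^2$ with probability at least $0.99$.

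Now reveal all the $a_t$, including their presample values. Let $\mathbf U$ ($T\times s$) and $\mathbf V$ ($n\times s$) be the matrices of lagged $a_t$ in $X^1$ and in $Z$. Their joint law with the training data does not depend on the class of $Z$. Given these variables, the $p'$ coordinates of $b$ in $Z$ are independent, so we consider one of them.

Its coefficient vector has posterior law $\mathcal N(\hat g,\sigma^2I-\Upsilon)$, where

$$\Upsilon=\operatorname{Cov}(\hat g\mid\mathbf U)=\sigma^4\mathbf U'(I+\sigma^2\mathbf U\mathbf U')^{-1}\mathbf U\preceq\sigma^2I.$$

Put $E_1=\sigma^2(\mathbf V\mathbf V'-sI)$ and $E_2=\mathbf V\Upsilon\mathbf V'$. The conditional law of this coordinate of $Z$ is $\mathcal N(0,vI)$ in class 0 and $\mathcal N(\mathbf V\hat g,\,vI+E_1-E_2)$ in class 1. The latter covariance is at least $I\succeq vI/2$. By lemma A.2, the divergence of the second law from the first is at most

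$$\tfrac12\|\mathbf V\hat g\|^2+\|E_1\|_F^2+\|E_2\|_F^2.$$

Since $\mathrm E\mathbf V'\mathbf V=nI$ and $\operatorname{tr}\Upsilon\le\sigma^4\|\mathbf U\|_F^2$,

$$\mathrm E\|\mathbf V\hat g\|^2=\mathrm E\operatorname{tr}E_2\le nTs\sigma^4.$$

The entries of $\mathbf V\mathbf V'-sI$ are centered with variance at most $2s$, so $\mathrm E\|E_1\|_F^2\le2n^2s\sigma^4$. Finally $0\preceq E_2\preceq\sigma^2\mathbf V\mathbf V'\preceq I+E_1$. This gives $\|E_2\|_F^2\le\operatorname{tr}E_2+\operatorname{tr}(E_1E_2)$, and hence

$$\|E_2\|_F^2\le2\operatorname{tr}E_2+\|E_1\|_F^2.$$

Sum over the $p'$ coordinates and use $n\le T$. The divergence between the two mixtures is at most

$$CnTp's\sigma^4\le CC_2^2\,\frac{nT\varepsilon^4}{p^2\ell}\le CC_2^2c_*.$$

Pinsker's inequality completes this case.

*Case 4: $T<c_*q\ell$.* By case 1 we may suppose that $T>\ell/2$. For $c_*\le1/24$ we then have

$$q':=3\lceil T/\ell\rceil\le6T/\ell\le q/4.$$

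Give both classes the same $p\times q'$ loadings $B_0,\dots,B_{\ell-1}$, with independent $\mathcal N(0,\lambda)$ entries. Let the idiosyncratic spectra be $I$ and $2I$. Then $S_1-S_0=I$, and $S-3I$ has rank at most $2q'\ell\le p\ell/2$. Hence $\delta\ge p/18$ for every realization of the loadings.

Reveal the factor shocks of all three series, and let $\mathbf U$ be the $(2T+n)\times q'\ell$ matrix of their lagged values. We claim that $\mathbf U$ has full row rank almost surely. Since $\det(\mathbf U\mathbf U')$ is a polynomial in the shocks, one example suffices. In each series, place unit impulses at times $1,\ell+1,2\ell+1,\dots$, never using a factor coordinate twice. The rows of $\mathbf U$ are then distinct standard basis vectors.

Given the shocks, the $p$ coordinates of the data are independent centered Gaussian vectors with covariance $\lambda\mathbf U\mathbf U'+\Delta_i$. The diagonal matrix $\Delta_i$ has entries 1 or 2 and depends on the class $i$ of $Z$. As $\mathbf U\mathbf U'$ is nonsingular, lemma A.2 shows that the conditional total variation distance tends to zero as $\lambda\to\infty$. By dominated convergence, its expectation is below $0.1$ for large $\lambda$. □

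### A.7. Additional lemmata

*Lemma* A.1. Let $G$ be an $a\times b$ matrix and $\xi$ a vector, both with independent standard normal entries. Let $L$ be a fixed matrix and $t>0$.

1. If $a\ge b$, all singular values of $G$ lie within $\sqrt b+t$ of $\sqrt a$, except with probability $2e^{-t^2/2}$.
2. $\|LG\|\le\|L\|_F+\|L\|(\sqrt b+t)$, except with probability $e^{-t^2/2}$.
3. $|\xi'L\xi-\operatorname{tr}L|\le C(\|L\|_F\sqrt t+\|L\|t)$, except with probability $2e^{-t}$.
4. If $a\ge b+2$, then $\mathrm E(G'G)^{-1}=I/(a-b-1)$.

*Proof.* For 1, see Davidson and Szarek (2001). Claim 2 follows from propositions 10.1 and 10.3 of Halko, Martinsson and Tropp (2011). Claim 3 is the Hanson-Wright inequality (Rudelson and Vershynin, 2013). Claim 4 is the mean of the inverse Wishart distribution. □

*Lemma* A.2. If $V_0$ is positive definite and $V_1\succeq V_0/2$, the Kullback-Leibler divergence of $\mathcal N(x,V_1)$ from $\mathcal N(0,V_0)$ is at most

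$$\tfrac12x'V_0^{-1}x+\tfrac12\left\|V_0^{-1/2}(V_1-V_0)V_0^{-1/2}\right\|_F^2.$$

The total variation distance is at most the square root of this quantity.

*Proof.* Use the formula for the Gaussian divergence, the inequality $t-\log(1+t)\le t^2$ for $t\ge-1/2$, and Pinsker's inequality. □
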